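\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\At}{\mathrm{At}}
\newcommand{\pair}[2]{\langle #1, #2\rangle}
\newcommand{\num}[1]{\overline{#1}}
\newcommand{\Plain}{\mathsf{Plain}}
\newcommand{\Code}{\mathsf{Code}}

\begin{document}
\title{Signatures for Productive and Non-overlapping Logic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Structural resolution agrees with SLD-resolution on logic programs that are productive and non-overlapping. The realizability transformation of Fu and Komendantskaya gives both properties to any program, at the price of an extra argument for every predicate and a new function symbol for every clause. We ask how far the signature really has to grow if the set of successful ground queries is to be preserved.

We answer this for all finite signatures containing a constant and all their finite extensions. If the signature is monadic or has a finite Herbrand base, nothing needs to be added. Over every other signature, some program with a polynomial-time decidable least model has no productive equivalent and no non-overlapping equivalent. For those signatures, new predicates alone suffice exactly when one of them can form an atom with two distinct variables. In contrast, \textit{one new constant} always suffices to obtain both properties, with no new predicate and no change of arity.
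\end{abstract}

\section{Introduction}

Structural resolution (S-resolution) runs a logic program in two alternating phases. It rewrites the goal by term-matching for as long as possible, and then applies one unifier~\cite{JKK15}. Fu and Komendantskaya~\cite{FK15} formulated it as a reduction system, LP-Struct, and compared it with SLD-resolution, which they call LP-Unif. They showed that the two agree when the program is \emph{productive} (every term-matching reduction is finite) and \emph{non-overlapping} (no two clause heads have a common instance). Small programs can violate both conditions.

\begin{example}\label{ex:H}
Over the signature $\{0,s,H\}$, the following program proves $H(i,j)$ exactly when $i+j$ is neither zero nor a power of two:
\[
\begin{array}{l@{\qquad}l}
\kappa_1 : H(x,s(y)) \Rightarrow H(s(x),y) & \kappa_3 : H(x,0)\Rightarrow H(x,x)\\
\kappa_2 : H(y,x)\Rightarrow H(x,y) & \kappa_4 : \ \Rightarrow H(s(s(x)),s(x))
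\end{array}
\]
The head of $\kappa_2$ overlaps every other head, and it gives the infinite term-matching reduction $\{H(x,y)\}\to\{H(y,x)\}\to\cdots$.
\end{example}

The \emph{realizability transformation}~\cite{FK15,FK15b,FK17} repairs any such program by recording the proof in an extra argument.

\begin{example}
The transformed version of Example~\ref{ex:H} is productive and non-overlapping:
\[
\begin{array}{l}
\kappa_1 : H(x,s(y),u) \Rightarrow H(s(x),y,f_{\kappa_1}(u))\\
\kappa_2 : H(y,x,u)\Rightarrow H(x,y,f_{\kappa_2}(u))\\
\kappa_3 : H(x,0,u)\Rightarrow H(x,x,f_{\kappa_3}(u))\\
\kappa_4 : \ \Rightarrow H(s(s(x)),s(x),c_{\kappa_4})
\end{array}
\]
\end{example}

The repaired program is written in a different language, with a ternary predicate and four more function symbols. Was this necessary? The relation $H$ is easy to decide, and one may suspect that a more careful programmer would have avoided the loop. In general: \emph{which symbols must be added to a signature so that each of its programs has a productive, non-overlapping equivalent?} By an equivalent we mean a program with the same successful ground queries over the original signature.

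To our knowledge the question has not been raised. Work on S-resolution either tests a given program for productivity~\cite{KJS16} or transforms it as above. Three other lines of work are close to it.

-- Andr\'eka and N\'emeti~\cite{AN78} showed that Horn programs define all computable functions on a Herbrand universe without new function symbols, using new predicates. One binary clause is also universal, with encoded queries~\cite{DLRW94}. Bezem~\cite{Bezem93} showed that his terminating (recurrent) programs have decidable least models. Productivity imposes no such limit, as the realizability transformation shows.

-- Monadic programs have regular least models~\cite{Matos97,MR01} and can be made to terminate on ground goals~\cite{Kh14}. The easy case of our classification rests on this regularity.

-- Kapur and Narendran~\cite{KN85} showed that the Thue system $aba=bab$ has no equivalent finite canonical system over its own alphabet, although it has one after a letter is added. Our question is an analogue of theirs for Horn clauses.

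In Section~\ref{sec:pres} we make the question precise, and settle the signatures that are monadic or have a finite Herbrand base. We call these \emph{tame}; they need no new symbols.

In Section~\ref{sec:lower} we show that Example~\ref{ex:H} has no productive equivalent over its own signature, and no non-overlapping one either. The example can be adapted to every signature that is not tame. If in addition all function symbols are at most unary, a second program shows that no number of new unary predicates is enough.

In Section~\ref{sec:upper} we introduce the \emph{selector transformation}, which obtains both properties from a single new constant $c$. The signature $\{0,s,H\}$ shows the difficulty. A clause head cannot see whether a long term ends in $0$ or in $c$, so $c$ cannot simply be used to label auxiliary binary predicates. One clause has to serve all atoms whose arguments are long. The transformation also works with any one new function symbol, or with one new predicate that can hold two distinct variables.

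Section~\ref{sec:class} shows that these cases are exhaustive. The resulting classification is the same for productivity, for non-overlapping, and for their conjunction. Two of the longer proofs are given in the appendices.

\section{Presentations of Logic Programs}\label{sec:pres}

We first fix notation. A \emph{signature} $\Sigma$ is a finite set of function symbols and predicates that contains a constant. Constants count as function symbols. The Herbrand base, i.e.\ the set of ground $\Sigma$-atoms, is $\At(\Sigma)$. A \emph{$\Sigma$-program} $\Phi$ is a finite set of Horn formulas $B_1,\dots,B_m\Rightarrow C$ over $\Sigma$, whose quantifiers we omit. Its least Herbrand model over $\Sigma$ is $M(\Phi)$. A variable is \emph{existential} if it occurs in the body but not in the head. An atom or term is \emph{linear} if no variable occurs in it twice. Its \emph{size} is its number of symbol occurrences, and its \emph{depth} is the greatest distance of a position from the root.

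\begin{definition}[Term-matching Reduction~\cite{FK15}]
We write
\[\Phi\vdash\{A_1,\dots,A_i,\dots,A_n\}\to\{A_1,\dots,\sigma B_1,\dots,\sigma B_m,\dots,A_n\}\]
if $B_1,\dots,B_m\Rightarrow C$ is a clause of $\Phi$, renamed apart, and $\sigma$ is a substitution for the variables of $C$ with $\sigma C= A_i$. The existential variables of the clause are the \emph{fresh variables} of the step. The program is \emph{productive} if every $\to$-reduction is finite. It is \emph{non-overlapping} if the heads of distinct clauses have no common instance.
\end{definition}

We write $\leadsto$ for an SLD-resolution step. For $A\in\At(\Sigma)$ we have $\Phi\vdash\{A\}\leadsto^*\emptyset$ iff $A\in M(\Phi)$~\cite{Lloyd87}.

\begin{definition}[Presentation]
Let $\Sigma\subseteq\Sigma'$. A $\Sigma'$-program $\Psi$ is a \emph{presentation} of a set $M\subseteq\At(\Sigma)$ if $M(\Psi)\cap\At(\Sigma)=M$. A presentation of a $\Sigma$-program $\Phi$ is a presentation of $M(\Phi)$.
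\end{definition}

The realizability transformation yields a productive, non-overlapping presentation once each enlarged predicate $P$ is renamed to $P'$ and the clauses $P'(\underline{x},u)\Rightarrow P(\underline{x})$ are added.

\begin{definition}[Tame and Rich Signatures]
A signature $\Sigma$ is \emph{tame} if $\At(\Sigma)$ is finite, or if $\Sigma$ is \emph{monadic}, i.e.\ all its symbols have arity at most one. An extension $\Sigma'\supseteq\Sigma$ is \emph{rich} if it has a new function symbol, or if some $\Sigma'$-atom with a new predicate contains two distinct variables.
\end{definition}

\begin{theorem}\label{thm:tame}
If $\Sigma$ is tame, then every $\Sigma$-program $\Phi$ has a productive, non-overlapping presentation over $\Sigma$ without existential variables.
\end{theorem}
\begin{proof}
If $\At(\Sigma)$ is finite, list $M(\Phi)$ as facts. Otherwise every ground term is $w(c)$, with $w$ a word of unary symbols and $c$ a constant. For each unary $P$ and each $c$, the language $\{w\mid P(w(c))\in M(\Phi)\}$ is regular~\cite{Matos97,MR01}. (This also follows from~\cite{Rabin69}, since the least model is definable in monadic second-order logic.) So there is an $h$ such that, for each $P$, there are at most $h$ distinct residuals $\{t\mid P(u(t))\in M(\Phi)\}$ as $u$ ranges over words.

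A word $u$ of length $h$ has two prefixes with the same residual. Hence some shorter word $v$ has the same residual as $u$. Take one clause $P(v(x))\Rightarrow P(u(x))$ for each $P$ and each such $u$. Add as facts the nullary atoms of $M(\Phi)$ and its atoms $P(w(c))$ with $|w|<h$. The heads do not overlap, bodies are smaller than heads, and the least model is $M(\Phi)$ by induction on size.
\qed
\end{proof}

We will use a standard way of splitting into cases (cf.~\cite{LM87}). A \emph{$d$-pattern} is obtained from a ground atom or term by replacing the subterms at depth $d$ by distinct variables. We identify patterns that differ by a renaming.

\begin{lemma}\label{lem:pat}
There are finitely many $d$-patterns, and each ground atom is an instance of exactly one. If a linear atom $C$ of depth less than $d$ shares a ground instance with a $d$-pattern $G$, then $G$ is an instance of $C$. The same holds for terms.
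\end{lemma}
\begin{proof}
A $d$-pattern records exactly the symbols at depth less than $d$. These symbols determine whether $C$ matches.
\qed
\end{proof}

In particular, the complement of the ground instances of finitely many linear atoms (or terms) consists of the ground instances of finitely many non-overlapping patterns. We say that these patterns \emph{cover} the complement.

\section{Programs That Need New Symbols}\label{sec:lower}

In this section we construct programs all of whose presentations, over certain signatures, have infinite term-matching reductions. The reason is that a clause introduced for one atom also matches all atoms that look the same near the root. We begin with three lemmas.

Given a program $\Psi$ and ground atoms $A,B$, write $A\succ B$ if $\Psi\vdash\{A\}\to\{\dots,B,\dots\}$.

\begin{lemma}\label{lem:chain}
If $A_0\succ A_1\succ\cdots$ is an infinite chain with $A_0\in M(\Psi)$, then $\Psi$ is neither productive nor non-overlapping.
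\end{lemma}
\begin{proof}
The chain gives an infinite $\to$-reduction. Suppose $\Psi$ is non-overlapping. Then only one head matches $A_i$, so $A_{i+1}$ occurs in the body of every ground clause instance with head $A_i$. Thus each $A_{i+1}$ enters the least model at an earlier stage than $A_i$, which is impossible.
\qed
\end{proof}

\begin{lemma}\label{lem:support}
Let all heads of $\Psi$ have depth less than $d$, and let the variables of an atom $G$ occur only at depth $d$ or more. Let $\theta$ be a ground substitution that maps distinct subterms of $G$ to distinct terms, with $\theta G\in M(\Psi)$. Then there is a step $\Psi\vdash\{G\}\to\{B_1,\dots,B_n\}$ with the following properties, where $\theta'$ ranges over ground substitutions for the variables of $G$, and $\tau$ over those for the fresh variables.
\begin{enumerate}
\item For some $\tau$, all $\theta\tau B_i$ are in $M(\Psi)$.
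\item If $\theta'G\notin M(\Psi)$, then for every $\tau$ some $\theta'\tau B_i$ is not in $M(\Psi)$.
\item If $B_i$ has no fresh variable, then $\theta'G\succ\theta'B_i$ for every $\theta'$.
\end{enumerate}
\end{lemma}
\begin{proof}
The atom $\theta G$ is the head of a ground instance of a clause, with body in $M(\Psi)$. Let $C$ be the head of that clause. Every position of $C$ has depth less than $d$, so $G$ and $\theta G$ have the same symbol there. At two occurrences of one variable of $C$, the subterms of $G$ have equal images under $\theta$, so they are equal. Hence $C$ matches $G$, which gives the step and (1). Property (2) holds because $M(\Psi)$ is a model of the clause, and (3) because $C$ also matches $\theta'G$.
\qed
\end{proof}

From now on, $S=\{0,1,2,4,8,\dots\}$.

\begin{lemma}\label{lem:pow}
Let $\alpha\geq1$ and $\gamma$ be integers. If $\alpha r+\gamma\in S$ for infinitely many powers of two $r$, then $\alpha$ is a power of two and $\gamma=0$.
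\end{lemma}
\begin{proof}
For large such $r$, the numbers $\alpha+\gamma/r$ are integer powers of $2$. They converge to $\alpha\geq1$, so they are eventually equal to $\alpha$.
\qed
\end{proof}

Let $\Sigma$ be a signature that is not tame. We transfer Example~\ref{ex:H} to $\Sigma$. Choose a constant, written $0$, and a function symbol $f$ of greatest arity. Put $s(x)=f(x,0,\dots,0)$ and identify $n$ with the \emph{numeral} $s^n(0)$. If $\Sigma$ has a predicate $P$ of arity at least two, let $H(x,y)$ abbreviate $P(x,y,0,\dots,0)$. Otherwise $\Sigma$ has a unary predicate $P$, the arity of $f$ is at least two, and we let $H(x,y)$ abbreviate
\[P(f(x,f(y,1,0,\dots,0),0,\dots,0)).\]
For numerals $i,j$, the \emph{level} of $H(i,j)$ is $i+j$. In both cases, a numeral greater than $1$ occurs in $H(i,j)$ only as a tail of $i$ or of $j$. This gives:
\begin{quote}
$(\dagger)$ If $\theta$ maps the variables of $B$ to numerals greater than $1$ and $\theta B=H(i,j)$, then $B=H(t,t')$, where each of $t,t'$ is a numeral or has the form $s^k(z)$ with $z$ a variable.
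\end{quote}

\begin{definition}
The program $\Phi_\Sigma$ consists of the four clauses of Example~\ref{ex:H}, facts covering the ground atoms that are not instances of $H(x,y)$, and facts $H(p,y)$ for patterns $p$ covering the ground terms that are neither $0$ nor instances of $s(x)$.
\end{definition}

For $\Sigma=\{0,s,H\}$ there are no additional facts, and $\Phi_\Sigma$ is Example~\ref{ex:H}.

\begin{lemma}\label{lem:H}
$M(\Phi_\Sigma)$ consists of all ground $\Sigma$-atoms except the atoms $H(i,j)$ whose level is in $S$.
\end{lemma}
\begin{proof}
This set is a model: $\kappa_1$ and $\kappa_2$ preserve the level, $2i\in S$ implies $i\in S$, and $2i+3\notin S$. Conversely, $\kappa_1$ and $\kappa_2$ derive all atoms of a level from any one of them. Odd levels outside $S$ are reached by $\kappa_4$, and even ones by $\kappa_3$ and induction. A ground term $t$ that is not a numeral is an instance of some $s^n(p)$. So $H(t,t')$ follows from a fact by $\kappa_1$, and $H(t',t)$ follows by $\kappa_2$. The remaining atoms are instances of facts.
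\qed
\end{proof}

\begin{theorem}\label{thm:none}
Suppose $\Sigma$ is not tame, and $\Sigma'$ adds to $\Sigma$ at most nullary predicates. Then no presentation of $\Phi_\Sigma$ over $\Sigma'$ is productive, and none is non-overlapping.
\end{theorem}
\begin{proof}
Let $\Psi$ be a presentation, with heads of depth less than $d$. Call a ground atom \emph{true} if it is in $M(\Psi)$. Every $H(i,j)$ of level at least $2d$ is obtained by substituting numerals into one of the atoms
\[H(s^d(x),s^d(y)),\qquad H(s^d(x),k),\qquad H(k,s^d(x))\qquad(k<d).\]
Let $G$ be one of these. We find an atom $B=H(t,t')$ such that, for every substitution $\theta'$ of numerals, $\theta'G\succ\theta'B$ and the level of $\theta'B$ is at least that of $\theta'G$. Then every true $H(i,j)$ of level at least $2d$ starts an infinite chain, and Lemma~\ref{lem:chain} applies.

\smallskip\noindent\textit{Choosing a clause.}
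Let $\theta$ send $x$ to a numeral much larger than $G$, and $y$ to a much larger one still, with the level of $\theta G$ outside $S$. As $G$ is linear, two subterms that share a variable are nested. Two subterms that share no variable, and are not both ground, have images of different sizes. So Lemma~\ref{lem:support} applies and gives $B_1,\dots,B_n$.

\smallskip\noindent\textit{Existential variables do not help.}
For a large power of two $r$, let $\theta_rG$ be $H(3r,5r)$, $H(r-k,k)$ or $H(k,r-k)$, according to the form of $G$. This atom is false. Let $\tau$ send all fresh variables to one numeral $\ell$. If $B_i$ has a fresh variable, then $\theta_r\tau B_i$ is a $\Sigma$-atom whose size is a strictly increasing affine function of $\ell$. By Lemma~\ref{lem:H}, the sizes of false $\Sigma$-atoms form an affine image of $S$, which has density zero. So some $\ell$ makes all these atoms true.

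By Lemma~\ref{lem:support}(2), some $B_i$ without fresh variables is therefore false under $\theta_r$. Fix one, $B$, for which this happens for infinitely many $r$. It is not ground, by Lemma~\ref{lem:support}(1), so it is a $\Sigma$-atom. By Lemma~\ref{lem:H}, it has the form given in $(\dagger)$.

\smallskip\noindent\textit{Computing the level.}
Suppose $G$ has two variables, and write $\theta'G=H(u,v)$. The level of $\theta'B$ is $au+bv+\gamma$ for fixed integers with $a,b\geq0$ and $1\leq a+b\leq2$. Thus $(3a+5b)r+\gamma\in S$ for infinitely many $r$, where $3a+5b\in\{3,5,6,8,10\}$. Lemma~\ref{lem:pow} gives $a=b=1$ and $\gamma=0$, so the level is preserved.

Suppose $G$ has one variable, and let $u$ be the level of $\theta'G$. The level of $\theta'B$ is $au+\gamma$ with $a\in\{1,2\}$. Lemma~\ref{lem:pow} gives $\gamma=0$, so the level is preserved or doubled. In both cases $\theta'G\succ\theta'B$ by Lemma~\ref{lem:support}(3).
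\qed
\end{proof}

This proof does not survive the addition of unary predicates. If $Z$ is defined by the fact $\Rightarrow Z(0)$, a body atom $H(x,0)$ can be replaced by $Z(z),H(x,z)$, and the existential variable $z$ can block term-matching. The next theorem uses a program whose presentations must loop while both arguments stay large. It is proved in Appendix~\ref{app:unary}.

\begin{theorem}\label{thm:unary}
Suppose $\Sigma$ is not tame and its function symbols have arity at most one. There is a $\Sigma$-program, with a polynomial-time decidable least model, that has no productive presentation and no non-overlapping presentation over any extension of $\Sigma$ by predicates of arity at most one.
\end{theorem}

\section{Selector Transformation}\label{sec:upper}

Throughout this section $\Sigma$ is not tame, $\Sigma'$ is a rich extension, and $M\subseteq\At(\Sigma)$ is recursively enumerable (r.e.). We first define $M$ by rules that overlap and carry side conditions. We then merge all rules that apply to a pattern into one clause, in which an existential variable selects the rule. Expressing a disjunction by an existential variable is a familiar idea, and the extra argument of the realizability transformation plays a similar role. Here there may be no spare argument through which to pass the selection on.

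Fix a constant $a$ and a function symbol $f$ of positive arity in $\Sigma$, and put $s(x)=f(x,a,\dots,a)$. Choose a ground term $o$ and a linear atom $\pair{x}{y}$ with exactly two variables, as follows. If $\Sigma'$ has a new function symbol $g$, let $o=g(a,\dots,a)$ and let $\pair{x}{y}$ be a $\Sigma$-atom; one exists since $\Sigma$ is not tame. Otherwise let $o=a$ and let $\pair{x}{y}$ have a new predicate.

In this section the \emph{numerals} are $\num{n}=s^n(o)$, and $\Plain$ is the set of all other ground $\Sigma'$-terms. In both cases $s(t)$ is a numeral iff $t$ is, and no atom $\pair{\num{n}}{t}$ is a $\Sigma$-atom. These atoms are our working space.

The following lemma is a routine consequence of the universality of two-counter machines; see Appendix~\ref{app:arith}.

\begin{lemma}\label{lem:arith}
Given finitely many r.e.\ relations on $\mathbb{N}$, one can construct a program $\Theta$ over zero and successor, with binary predicates and linear heads, and for each relation $R$ a list of atoms $\Gamma_R(x_1,\dots,x_k)$, such that $R(n_1,\dots,n_k)$ holds iff some ground instance of $\Gamma_R(n_1,\dots,n_k)$ lies in $M(\Theta)$. The list contains every $x_i$ and may contain auxiliary variables.
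\end{lemma}

Fix a computable injection $\#$ from ground $\Sigma'$-terms to $\mathbb{N}$. Apply the lemma to the following relations, where $g$ ranges over the function symbols of $\Sigma'$ and $P$ over the predicates of $\Sigma$:
\begin{align*}
R_g&=\{(\#t_1,\dots,\#t_k,\#g(t_1,\dots,t_k))\mid t_1,\dots,t_k\text{ ground}\},\\
R_P&=\{(\#t_1,\dots,\#t_k)\mid P(t_1,\dots,t_k)\in M\},\\
R_{\mathrm{num}}&=\{(i,l,r,\#\num{n})\mid n+r=l\cdot i\}.
\end{align*}
Call the resulting lists $\Gamma_g$, $\Gamma_P$ and $\Gamma_{\mathrm{num}}$, and let $D_1,\dots,D_{L-1}$ be the predicates of $\Theta$.

Let $K$ be a number to be fixed below. Put $[i]=\num{K+Li}$, and $Z_r=\{s^r([i])\mid i\in\mathbb{N}\}$ for $0\leq r<L$. The \emph{sorts} are the $L+2$ sets $Z_0,\dots,Z_{L-1},\Plain,\emptyset$. A \emph{guard} is a condition $t\in X$, where $t$ is a term and $X$ a sort.

For a term $t$ of $\Theta$, let $t^*$ result from replacing zero by $[0]$ and each successor by $s^L$. Translate an atom $A=D_r(t_1,t_2)$ to $A^*=\pair{s^r(t_1^*)}{t_2^*}$. For a list $\Gamma$, let $\Gamma^*$ consist of the translated atoms, the guard $s^r(t_1^*)\in Z_r$ for each of them, and the guard $v\in Z_0$ for each variable $v$. When we substitute terms into $\Gamma^*$, we also substitute them into its guards. Finally, $\Code(z,y)$ stands for any one of the $L+1$ lists
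\[
\pair{z}{y},\ z\in Z_0,\ y\in\Plain
\qquad\text{and}\qquad
\Gamma^*_{\mathrm{num}}(s^{K+r}(y),[L],[r],z)\quad(r<L).
\]

\begin{definition}[Guarded Rules]
The \emph{rules} are the following. In (R3) and (R4) we take one rule for each choice of the lists $\Code(z_i,y_i)$, and keep the auxiliary variables of different lists distinct.
\begin{description}
\item[(R1)] $\Rightarrow\pair{\num{K}}{\num{K}}$, and $\pair{x}{y},\ x\in Z_r,\ y\in Z_r\Rightarrow\pair{s(x)}{s(y)}$ for each $r<L$.
\item[(R2)] $\Gamma^*\Rightarrow A^*$ for each clause $\Gamma\Rightarrow A$ of $\Theta$, with the further guards $v\in Z_0$ for the variables $v$ of $A$.
\item[(R3)] For each function symbol $g$ of $\Sigma'$:
\[\Code(z_1,y_1),\dots,\Code(z_k,y_k),\ \Gamma_g^*(\underline{z},z),\ g(\underline{y})\in\Plain\Rightarrow\pair{z}{g(\underline{y})}.\]
\item[(R4)] For each predicate $P$ of $\Sigma$:
\[\Code(z_1,y_1),\dots,\Code(z_k,y_k),\ \Gamma_P^*(\underline{z})\Rightarrow P(\underline{y}).\]
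\end{description}
\end{definition}

All heads are linear. Every body atom has the form $\pair{t}{t'}$ and comes with a guard $t\in Z_r$. List the rules as $\rho_1,\dots,\rho_h$. Their number $h$ does not depend on $K$, so we may now put $K=2+h^2(L+2)$.

The atoms $\pair{\num{j}}{t}$ with $j<K$ will test guards. Number the pairs $(i,X)$, where $1\leq i\leq h$ and $X$ is a sort, as $e(i,X)\in\{0,\dots,h(L+2)-1\}$. Put $b_j=2+(j-1)h(L+2)$ for $1\leq j\leq h$. With $T$ the set of all ground $\Sigma'$-terms, define sets $Y_0,\dots,Y_{K-1}$ by
\[
Y_0=T,\qquad Y_1=\{\num{b_1},\dots,\num{b_h}\},\qquad
Y_{b_j+e(i,X)}=\begin{cases}X&\text{if }i=j,\\ T&\text{otherwise.}\end{cases}
\]
The intended model is $N=N_0\cup\dots\cup N_4$, where
\begin{align*}
N_0&=\{\pair{\num{j}}{t}\mid j<K,\ t\in Y_j\}, & N_3&=\{\pair{[\#t]}{t}\mid t\in\Plain\},\\
N_1&=\{\pair{\num{j}}{\num{j}}\mid j\geq K\}, & N_4&=M,\\
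N_2&=\{\pair{s^r([i])}{[j]}\mid D_r(i,j)\in M(\Theta)\}.
\end{align*}
Note that $N\cap\At(\Sigma)=M$.

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item If $u,t\in Z_r$ and $\pair{u}{t}\in N$, then $u=t$.
\item If a ground instance of a rule has true guards and its body atoms are in $N$, then its head is in $N_1\cup\dots\cup N_4$.
\item Every atom of $N_1\cup\dots\cup N_4$ is derivable by ground instances of rules with true guards.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $u\in Z_r$ and $\pair{u}{t}\in N$. This atom is in neither $N_0$ nor $N_4$. If $t\in Z_r$, it can only be in $N_1$, which proves (1). If $t\in Z_0$ and $r\neq0$, it can only be in $N_2$. If $t\in\Plain$, it can only be in $N_3$.

It follows that the solutions of $\Gamma^*$ in $N$ are exactly the images, under $i\mapsto[i]$, of the solutions of $\Gamma$ in $M(\Theta)$. It also follows that some version of $\Code(z,y)$ is solvable in $N$ iff $z=[\#y]$. Indeed, the first version handles $y\in\Plain$. For the others, $s^{K+r}(y)=[i]$ iff $y=\num{n}$ with $n+r=Li$, and every $n$ admits such an $r<L$. So the heads of (R1)--(R4) lie in $N_1,\dots,N_4$ respectively, which is (2).

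For (3), derive $N_1$ by (R1) and induction on $j$. Derive $N_2$ by (R2), following derivations in $\Theta$. Then derive $N_3$ by (R3) and induction on $t$, and $N_4$ by (R4).
\qed
\end{proof}

The set $N_0$ is defined by the following \emph{test clauses}, for each $j<K$.
\begin{itemize}
\item If $Y_j=T$, take $\Rightarrow\pair{\num{j}}{y}$. If $Y_j$ is finite, take $\Rightarrow\pair{\num{j}}{t}$ for each $t\in Y_j$.
\item If $Y_j=Z_r$, take $\Rightarrow\pair{\num{j}}{\num{K+r}}$ and $\pair{\num{j}}{s^{K+r}(y)}\Rightarrow\pair{\num{j}}{s^{K+r+L}(y)}$.
\item In the remaining case $Y_j=\Plain$. Take $\pair{\num{j}}{y}\Rightarrow\pair{\num{j}}{s(y)}$, and $\Rightarrow\pair{\num{j}}{p}$ for patterns $p$ covering the terms that are neither $o$ nor instances of $s(y)$.
\end{itemize}
Their heads are linear and do not overlap. Under any substitution, a body atom is smaller than its head.

Let $w$ be a new variable, the \emph{selector}. Write $t\in_iX$ for the atom $\pair{s^{e(i,X)}(w)}{t}$. When $w=\num{b_j}$, this atom is in $N_0$ iff $j\neq i$ or $t\in X$. Thus it imposes the guard only when $\rho_i$ is selected.

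\begin{definition}[Selector Transformation]
Let $d$ exceed the depth of the head of every rule and every test clause. The $\Sigma'$-program $\Psi$ has at most one clause for each atom $G$ that is a $d$-pattern, and its head is $G$.

If $G$ is an instance of $\pair{\num{j}}{y}$ for some $j<K$, take the instance with head $G$ of the test clause whose head matches $G$, if there is one.

Otherwise, rename the rules apart. Call $\rho_i$ \emph{applicable} if its head matches $G$, say by $\sigma_i$. The \emph{selector clause} for $G$ has the following body atoms:
\begin{itemize}
\item $\pair{\num{1}}{w}$;
\item $a\in_i\emptyset$, for each rule $\rho_i$ that is not applicable;
\item $\sigma_it\in_iX$, for each guard $t\in X$ of each applicable $\rho_i$;
\item the three atoms
\[u\in_iZ_r,\qquad\pair{u}{\sigma_it},\qquad\pair{u}{\sigma_it'},\]
for each body atom $\pair{t}{t'}$, with guard $t\in Z_r$, of each applicable $\rho_i$. A separate new variable $u$ is used for each such triple.
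\end{itemize}
\end{definition}

The triples act as switches. If $\rho_i$ is selected, the first two atoms force $u=\sigma_it$, and the third is the original premise. If it is not, $u=\num{0}$ satisfies all three.

\begin{lemma}\label{lem:prod}
$\Psi$ is productive and non-overlapping.
\end{lemma}
\begin{proof}
The heads are distinct $d$-patterns, so they do not overlap. No instance of a $d$-pattern has a variable at depth less than $d$. Every atom produced by a selector clause has a fresh variable, $w$ or $u$, at such a depth, because $d$ exceeds the depth of $\pair{\num{K}}{\num{K}}$. So this atom is irreducible, and it remains so, since $\to$ does not instantiate the goal. Every other step replaces an atom by at most one smaller atom. Hence all $\to$-reductions are finite.
\qed
\end{proof}

\begin{lemma}\label{lem:model}
$M(\Psi)=N$.
\end{lemma}
\begin{proof}
\textit{Soundness.} We show that $N$ is a model of $\Psi$. It satisfies the test clauses. Take a ground instance of a selector clause with body in $N$. The first atom gives $w=\num{b_i}$ for some $i$. The rule $\rho_i$ is applicable, since $a\in_i\emptyset$ is not in $N$, and its guards are true. In each of its triples, $u$ and $\sigma_it$ are in $Z_r$, so they are equal by Lemma~\ref{lem:rules}(1). Thus the body atoms of this instance of $\rho_i$ are in $N$, and so is the head, by Lemma~\ref{lem:rules}(2).

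\smallskip\noindent\textit{Completeness.} By Lemma~\ref{lem:pat}, every ground instance of a test clause is an instance of a clause of $\Psi$. So $N_0\subseteq M(\Psi)$.

Consider a ground instance of $\rho_i$ with true guards and head $A$. Suppose that, for each of its body atoms $\pair{t}{t'}$, both $\pair{t}{t'}$ and $\pair{t}{t}$ are in $M(\Psi)$. We claim that $A\in M(\Psi)$. By soundness and Lemma~\ref{lem:rules}(2), $A$ does not have the form $\pair{\num{j}}{t}$ with $j<K$. So its $d$-pattern has a selector clause, and $\rho_i$ is applicable by Lemma~\ref{lem:pat}. Instantiate this clause according to $A$ and the given instance of $\rho_i$. Put $w=\num{b_i}$, put $u=t$ in the triples of $\rho_i$, and give all remaining variables the value $\num{0}$. Each body atom is then in $N_0$ or is one of the assumed atoms. This proves the claim.

When (R1) derives $\pair{\num{j+1}}{\num{j+1}}$ from $\pair{\num{j}}{\num{j}}$, the two atoms required by the claim coincide. So $N_1\subseteq M(\Psi)$ by induction on $j$. The atoms $\pair{t}{t}$ required for the other rules all lie in $N_1$. The claim and Lemma~\ref{lem:rules}(3) now give $N\subseteq M(\Psi)$.
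\qed
\end{proof}

Every step of the construction is effective, so Lemmas~\ref{lem:prod} and~\ref{lem:model} give the following theorem.

\begin{theorem}\label{thm:rich}
Suppose $\Sigma$ is not tame and $\Sigma'$ is a rich extension. Every r.e.\ set $M\subseteq\At(\Sigma)$ has a productive, non-overlapping presentation over $\Sigma'$, which can be computed from an index of $M$.
\end{theorem}

\section{Classification of Signature Extensions}\label{sec:class}

We can now answer the question of the introduction.

\begin{theorem}[Classification]\label{thm:main}
For finite signatures $\Sigma\subseteq\Sigma'$, where $\Sigma$ contains a constant, the following are equivalent.
\begin{enumerate}
\item Every $\Sigma$-program has a productive presentation over $\Sigma'$.
\item Every $\Sigma$-program has a non-overlapping presentation over $\Sigma'$.
\item Every $\Sigma$-program has a productive, non-overlapping presentation over $\Sigma'$.
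\item $\Sigma$ is tame, or $\Sigma'$ is a rich extension of $\Sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (4). If $\Sigma$ is tame, the program of Theorem~\ref{thm:tame} has no existential variables, so it remains a presentation over $\Sigma'$. Otherwise Theorem~\ref{thm:rich} applies, since least models are r.e. So (3) holds, and (3) implies (1) and (2).

Assume (4) fails. Then $\Sigma$ is not tame and $\Sigma'$ has no new function symbol. If some function symbol has arity at least two, all new predicates are nullary, and Theorem~\ref{thm:none} refutes (1) and (2). Otherwise all new predicates have arity at most one, and Theorem~\ref{thm:unary} refutes them.
\qed
\end{proof}

On a productive, non-overlapping program, a query reduces to the empty goal by LP-Unif iff it does so by LP-Struct~\cite[Section~4]{FK15}. Adding a constant is a rich extension, so we obtain:

\begin{corollary}[One Constant Suffices]
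Let $c$ be a constant not in $\Sigma$. For every $\Sigma$-program $\Phi$ there is a productive, non-overlapping program $\Psi$ over $\Sigma\cup\{c\}$ such that a ground $\Sigma$-query succeeds by LP-Unif in $\Phi$ iff it succeeds by LP-Struct in $\Psi$.
\end{corollary}

\section{Conclusions and Future Work}

We determined the signature extensions over which every program can be made productive, non-overlapping, or both, with its ground success set preserved. Outside the tame signatures, any transformation that does this for all programs must sometimes enlarge the signature, even when the least model is easy to decide. However, the extra argument of the realizability transformation is not needed for this purpose. Over $\{0,s,H\}$, one new constant achieves what no number of new unary predicates can.

Our notion of equivalence is weak. This strengthens Theorems~\ref{thm:none} and~\ref{thm:unary}, which apply to every finer notion, but it limits Theorem~\ref{thm:rich}. The selector transformation passes through counter machines, so it preserves neither proof terms nor the lengths of derivations, and a non-ground query may acquire answers that mention the new symbol. The realizability transformation does preserve proofs. We do not know whether one constant always suffices when derivations are allowed to grow only polynomially.

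We have treated least models only. Since productivity was introduced to handle corecursion, the next question is the same classification for greatest models over infinite terms.

\appendix

\section{Proof of Theorem~\ref{thm:unary}}\label{app:unary}

The signature $\Sigma$ has a constant $0$, a unary function symbol $s$ and a predicate $P$ of arity $k\geq2$. Numerals are again the terms $s^n(0)$. We first write a program with three binary predicates, and then pack them into $P$.

Extend Example~\ref{ex:H} by the following clauses, for $m\in\{2,4\}$:
\[
\begin{array}{l@{\qquad}l}
H(x,0)\Rightarrow R_m(x,0) & R_m(s^m(x),y)\Rightarrow R_m(x,s(y))\\
\Rightarrow R_m(0,s(y)) & R_m(x,s(y)),\,H(y,0)\Rightarrow R_m(s^m(x),y)
\end{array}
\]

\begin{lemma}\label{lem:R}
In the least model over $0$ and $s$, the atom $R_m(i,j)$ is false iff $i+mj\in S$ and $i\geq mj$.
\end{lemma}
\begin{proof}
Recall that $H(j,0)$ is false iff $j\in S$. The stated interpretation clearly satisfies all clauses but the last. For the last, suppose $R_m(i+m,j)$ is false and $R_m(i,j+1)$ is true. Then $i+m+mj=mn$ for a power of two $n$, and $mj-m\leq i<mj+m$. Hence $2j\leq n\leq2j+1$. So $j\in S$ and $H(j,0)$ is false.

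Conversely, if $i+mj\notin S$, the two clauses in the first line derive $R_m(i,j)$. Suppose $i+mj\in S$ and $i<mj$. Then $j\geq1$ and $i=m(n-j)$ for a power of two $n$. If $i=0$, use the fact. Otherwise $n/2<j<n$, so $j\notin S$. By induction on $i$ we can derive $R_m(i-m,j+1)$, and the last clause gives $R_m(i,j)$.
\qed
\end{proof}

In this appendix $\pair{t}{t'}$ abbreviates $P(t,t',\dots,t')$. Define \emph{codes} of atoms by
\[
H(i,j)\mapsto\pair{3i+2}{3j},\quad R_2(i,j)\mapsto\pair{3i+3}{3j},\quad R_4(i,j)\mapsto\pair{3j+4}{3i}.
\]
Note that the arguments of $R_4$ are exchanged. The codes are exactly the atoms $\pair{u}{v}$ with $u\geq2$ and $3\mid v$. Let $M$ consist of the codes of true atoms, the atoms $\pair{1}{3j}$, and all ground $P$-atoms that are not of the form $\pair{u}{v}$ with $u,v$ numerals. This set is decidable in polynomial time.

\begin{lemma}
$M$ is the least model of a $\Sigma$-program.
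\end{lemma}
\begin{proof}
Translate each clause for $H$, $R_2$ and $R_4$ as follows. Replace $s$ by $s^3$. Then replace $H(t,t')$, $R_2(t,t')$, $R_4(t,t')$ by $\pair{s^2(t)}{t'}$, $\pair{s^3(t)}{t'}$, $\pair{s^4(t')}{t}$ respectively, and add $\pair{1}{x}$ to the body for each variable $x$. Add the clauses
\[
\begin{array}{c}
\Rightarrow\pair{1}{0}\qquad\quad\pair{1}{y}\Rightarrow\pair{1}{s^3(y)}\\[2pt]
P(0,y_2,\dots,y_k)\Rightarrow P(0,s(y_2),\dots,s(y_k))\\[2pt]
P(0,\underline{y})\Rightarrow P(x,\underline{y})\qquad\quad\pair{0}{x}\Rightarrow P(x,\underline{y})
\end{array}
\]
Finally, add facts covering the ground atoms $P(0,t_2,\dots,t_k)$ other than $\pair{0}{0}$ and the instances of $P(0,s(y_2),\dots,s(y_k))$.

These facts and the middle clause derive $P(0,t_2,\dots,t_k)$ whenever the $t_i$ are not all one and the same numeral. The last two clauses then derive every $P$-atom that is not a pair of numerals. The other clauses derive the rest of $M$.

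It is immediate that $M$ satisfies the added clauses and facts. The translated clauses have no existential variables. So in a ground instance with head outside $M$ and body in $M$, all variables would be numerals, and by the atoms $\pair{1}{x}$ they would be multiples of $3$. This would give a false instance of an original clause.
\qed
\end{proof}

Let $\Psi$ be a presentation of $M$ over an extension of $\Sigma$ by predicates of arity at most one. Call a ground atom \emph{true} if it is in $M(\Psi)$. Let $d$ exceed the depth of all heads of $\Psi$.

\begin{lemma}\label{lem:moves}
There are $c_2,c_4\geq0$ such that, for all $u,v\geq d$,
\[\pair{u}{v}\succ\pair{u+6c_2}{v-3c_2}\qquad\text{and}\qquad\pair{u}{v}\succ\pair{u-3c_4}{v+12c_4}.\]
\end{lemma}
\begin{proof}
Fix $m\in\{2,4\}$ and let $G=\pair{s^d(x)}{s^d(y)}$. For large powers of two $p,q$, let $\theta_{p,q}$ be the substitution for which $\theta_{p,q}G$ is the code of $R_m(mp,q)$. The value of one of $x,y$ depends only on $p$, and that of the other only on $q$. Their residues modulo $3$ depend on neither. By Lemma~\ref{lem:R}, $\theta_{p,q}G$ is true if $p<q$ and false if $p=q$.

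Up to renaming of fresh variables, finitely many atoms occur in one-step reducts of $\{G\}$. Call such an atom \emph{simple} if its set of variables is $\{x\}$ or $\{y\}$. By the pigeonhole principle, there is an infinite set $I$ of powers of two such that each simple atom has the same truth value under all $\theta_{r,r}$ with $r\in I$. It then has that value under all $\theta_{p,q}$ with $p,q\in I$. We take all elements of $I$ to be large compared with $d$ and the size of $\Psi$.

Fix $p,q\in I$ with $q$ much larger than $p$. Then $\theta_{p,q}$ maps distinct subterms of $G$ to distinct terms. Lemma~\ref{lem:support}(1,2) gives an atom $B$ of a reduct and a ground substitution $\tau$ for the fresh variables such that $C=\tau B$ is true under $\theta_{p,q}$ and false under $\theta_{r,r}$ for infinitely many $r\in I$.

The atom $C$ is not ground and $B$ is not simple. As function symbols are at most unary, the predicate of $C$ has arity at least two, so it belongs to $\Sigma$. Since $C$ has a true instance, this predicate is $P$. The false instances $\theta_{r,r}C$ are pairs of numerals. The values of $x$ and $y$, and the distance between them, tend to infinity with $r$. Hence $C=\pair{t}{t'}$, where each of $t,t'$ is a numeral, $s^i(x)$ or $s^i(y)$.

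Whether a pair of numerals is a code, and its truth value when it is not, depend only on the residues modulo $3$ and on whether the first component is $0$, $1$ or larger. These data are the same for $\theta_{p,q}C$ and $\theta_{r,r}C$. So both are codes of atoms with the same predicate, $H$ or $R_n$ with $n\in\{2,4\}$. For $\theta_{p,q}C$, each argument of the coded atom is a constant $z$ or has the form $X+\gamma$, where $X$ is $mp$ or $q$, and $|\gamma|$ is bounded in terms of $d$ and $\Psi$. For $\theta_{r,r}C$, replace $p$ and $q$ by $r$. There are three cases.

\smallskip\noindent\textit{Case 1: one argument is a constant $z$.}
The atom $R_n(z,X+\gamma)$ is true for large $X$, so it does not occur. For $H(X+\gamma,z)$ and $H(z,X+\gamma)$, Lemma~\ref{lem:pow} gives $\gamma+z=0$. For $R_n(X+\gamma,z)$ it gives $\gamma+nz=0$. In each case the atom is false for every power of two $X\geq2|\gamma|$. So $\theta_{p,q}C$ is false, a contradiction.

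\smallskip\noindent\textit{Case 2: both arguments involve $p$, or both involve $q$.}
Then every argument of $B$ contains the same variable $x$ or $y$, and hence no other variable. So $B$ is simple, a contradiction.

\smallskip\noindent\textit{Case 3: one argument involves $p$ and the other involves $q$.}
Then $B$ has no fresh variable, so $B=C$. Under $\theta_{r,r}$ the arguments are $mr+\gamma$ and $r+\gamma'$, in some order. The coefficient of $r$ in the sum that must lie in $S$ is $m+1$ for $H$. For $R_n$ it is $m+n$ or $1+mn$, according to the order. Among these, only $m+n$ with $n=m$ is a power of two. By Lemmas~\ref{lem:pow} and~\ref{lem:R}, the coded atom is $R_m(mr+\gamma,r+\gamma')$ with $\gamma+m\gamma'=0$ and $\gamma\geq m\gamma'$. So it is $R_m(mr+mc_m,r-c_m)$ for some $c_m\geq0$.

\smallskip
Thus $B=\pair{s^i(x)}{s^j(y)}$ for some $i,j$. Comparing codes, $(i-d,j-d)$ is $(6c_2,-3c_2)$ for $m=2$ and $(-3c_4,12c_4)$ for $m=4$. Lemma~\ref{lem:support}(3) completes the proof.
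\qed
\end{proof}

To prove Theorem~\ref{thm:unary}, start from a true atom $\pair{u}{v}$ with $u,v\geq d+3c_2+3c_4$. Repeatedly apply the step of Lemma~\ref{lem:moves} that subtracts from the larger component. The sum of the components never decreases, so the larger one is always at least $d+3c_2+3c_4$, and both stay at least $d$. The chain is therefore infinite, and Lemma~\ref{lem:chain} applies.
\qed

\section{Proof of Lemma~\ref{lem:arith}}\label{app:arith}

Write $0$ and $s$ for zero and successor. For each of the finitely many primes $p$ needed below, including $2$, take the clauses
\[
\begin{array}{l}
\Rightarrow\mathrm{Mul}_p(0,0)\qquad\quad\mathrm{Mul}_p(x,y)\Rightarrow\mathrm{Mul}_p(s(x),s^p(y))\\[2pt]
\mathrm{Mul}_p(x,y)\Rightarrow\mathrm{Val}_p(s^i(y),0)\qquad(0<i<p)\\[2pt]
\mathrm{Mul}_p(x,y),\,\mathrm{Val}_p(x,z)\Rightarrow\mathrm{Val}_p(y,s(z))\\[2pt]
\Rightarrow\mathrm{Exp}(0,s(0))\qquad\quad\mathrm{Exp}(z,x),\,\mathrm{Mul}_2(x,y)\Rightarrow\mathrm{Exp}(s(z),y)
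\end{array}
\]
By induction, $\mathrm{Mul}_p(x,y)$ means $y=px$ and $\mathrm{Exp}(z,y)$ means $y=2^z$. Similarly, $\mathrm{Val}_p(y,z)$ means that $y\geq1$ and that $z$ is the exponent of $p$ in $y$.

Let $R\subseteq\mathbb{N}^k$ be r.e., and let $p_1,\dots,p_k$ be distinct primes. The set $W$ of numbers $z\geq1$ whose exponents of $p_1,\dots,p_k$ form a tuple in $R$ is r.e. By Minsky's theorem~\cite[Chapter~14]{Minsky67}, one can construct a two-counter machine that halts from counter values $(2^z,0)$ iff $z\in W$.

Introduce a binary predicate for each state. An increment of the first counter becomes $Q'(s(x),y)\Rightarrow Q(x,y)$. A test-and-decrement becomes the two clauses $Q'(x,y)\Rightarrow Q(s(x),y)$ and $Q''(0,y)\Rightarrow Q(0,y)$. The second counter is treated symmetrically, and the halting state gives $\Rightarrow Q(x,y)$. Then $Q(i,j)$ is derivable iff the machine halts from state $Q$ with counter values $(i,j)$. All heads are linear. With $Q_0$ the initial state, put
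\[
\Gamma_R(x_1,\dots,x_k)\ =\ \mathrm{Val}_{p_1}(z,x_1),\dots,\mathrm{Val}_{p_k}(z,x_k),\ \mathrm{Exp}(z,y),\ Q_0(y,0).
\]
For several relations, use machines with disjoint sets of states.
\qed

\end{document}
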